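# Quantile Regression for ARMA Models with Power GARCH Errors: the Root-$n$ Theory Ends at Power One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noh and Lee showed that quantile regression is root-$n$ asymptotically normal in ARMA models with asymmetric GARCH errors of finite variance. We determine how far this extends when the squares in the volatility recursion are replaced by an unknown power $\delta\in(0,2)$. We assume finite variance, an identifiable interior parameter and a nonzero innovation quantile. The innovations have full support and a bounded continuous density, positive at that quantile and at zero. For $\delta>1/2$ their limit theorem remains true, although its smoothness assumption fails. For $\delta\le1/2$ it is false. The ARMA coefficients are then estimated at rate $\sqrt{n\log n}$ if $\delta=1/2$, and at rate $n^{1/(1+2\delta)}$, with a non-normal limit, if $\delta<1/2$. Under finite Fisher information, a lower bound shows that no estimator improves these rates, even when the volatility parameters and the innovation law are known.

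**MSC2020 subject classifications:** Primary 62M10; secondary 62F12.

**Abbreviated title:** Quantile regression with power GARCH errors

## 1. Introduction

Since Koenker and Bassett (1978), quantile regression has become a standard way to estimate conditional quantiles without specifying an error distribution. Engle and Manganelli (2004) developed it for recursively defined quantiles of financial returns. Noh and Lee (2016) used it to estimate the location and the scale of a time series jointly. They proved root-$n$ asymptotic normality for ARMA models with asymmetric GARCH (AGARCH) errors under a second moment condition. Lei and Zhu (to appear) study composite quantile regression for location-scale time series.

In such models the ARMA coefficients enter the conditional quantile twice: through the location, and through the residuals that drive the volatility. The second channel makes the AGARCH quantile fail to be twice differentiable. Noh and Lee therefore assume only a Lipschitz first derivative (their condition (N3) and Remarks 1 and 4). The AGARCH model is the case $\delta=2$ of the asymmetric power family of Ding et al. (1993) and Pan et al. (2008), and (N3) fails for every $\delta<2$. This raises the question of which powers admit their conclusion.

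Existing results for power models do not answer it. Pan et al. (2008) and Hamadeh and Zakoïan (2011) treat pure volatility models, in which no residuals have to be estimated. So does the quantile theory of Wang et al. (2022), which also takes the power as known. Meitz and Saikkonen (2011) and Bardet et al. (2017) allow a conditional mean, and obtain root-$n$ normal limits for quasi-likelihood estimators under smoothness conditions.

We show that, under the assumptions of Section 2.2, the conclusion of Noh and Lee holds for $\delta\in(0,2)$ if and only if $\delta>1/2$. At and below the threshold, the ARMA coefficients are determined to first order by the volatility channel alone, and they converge faster than $n^{-1/2}$. Under finite Fisher information we also prove a matching lower bound for all estimators. A single quantile level thus gives the optimal rate for the ARMA coefficients, without knowledge of the power or the innovation law.

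The exponent $1/(1+2\delta)$, the logarithm at $1/2$ and the role of fractional Brownian motion are classical in estimating the location of a cusp: see Prakasa Rao (1968, 2004), Ibragimov and Has'minskii (1981, Chapter VI), and the survey of Dachian et al. (2018), which includes time series. To our knowledge, they have not been obtained for ARMA models with power GARCH errors. This setting raises four difficulties.

First, each conditional quantile may contain infinitely many cusps, along random hypersurfaces of a multidimensional parameter. Second, the order of the cusps is itself estimated. Third, the criterion is neither a likelihood nor convex. Finally, we have only two moments, whereas a direct bound on the cusp terms calls for three. Lemma A.2 removes this last obstacle by comparing the volatility after a small residual with the volatility before it.

Section 2 presents the model and the limit theorems, and Section 3 gives the lower bound. The proofs are in the Appendix.

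## 2. Quantile regression estimation of power GARCH models with a conditional mean

### 2.1 An example: a constant mean with power ARCH(1) errors

Let $u_t$ be i.i.d. standard normal, let $0<\gamma^\circ<1$, and consider
$$Y_t=\mu^\circ+\varepsilon_t,\qquad \varepsilon_t=h_tu_t,\qquad h_t^\delta=1+\gamma^\circ|\varepsilon_{t-1}|^\delta .$$
If $\xi^\circ\neq0$ is the $\tau$th quantile of $u_t$, the conditional quantile of $Y_t$ is
$$\mu^\circ+\xi^\circ(1+\gamma^\circ|Y_{t-1}-\mu^\circ|^\delta)^{1/\delta}.$$
Informally, shifting $\mu^\circ$ by a small $v$ moves this quantile by order $|v|$ on most dates. On a fraction of order $|v|$ of the dates, however, $|\varepsilon_{t-1}|\le|v|$, and the scale moves by order $|v|^\delta$. These dates contribute $|v|^{1+2\delta}$ to the mean square change, which dominates $v^2$ when $\delta<1/2$.

For such $\delta$, Theorem 2 below (with $P=Q=p=0$, $q=1$) gives
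$$n^{1/(1+2\delta)}(\hat\mu_n-\mu^\circ)\Rightarrow\Big\{\frac{\tau(1-\tau)}{\kappa f(\xi^\circ)^2}\Big\}^{1/(1+2\delta)}\operatorname*{argmin}_{v\in\mathbb R}\big\{B(v)+\tfrac12|v|^{1+2\delta}\big\}.$$
Here $f$ is the normal density, $B$ is a fractional Brownian motion with Hurst index $\delta+1/2$, and
$$\kappa=(\xi^\circ\gamma^\circ/\delta)^2f(0)\,E[h_0^{-1}]\int(|x+1|^\delta-|x|^\delta)^2dx .$$
For $\delta=1/4$, the mean of this conditionally Gaussian series is estimated at rate $n^{2/3}$.

### 2.2 ARMA models with asymmetric power GARCH errors

Let $P,Q,p\ge0$, $q\ge1$ and $0<\delta<2$. We observe $Y_1,\dots,Y_n$ from
$$Y_t=\phi_0^\circ+\sum_{j=1}^P\phi_j^\circ Y_{t-j}+\sum_{i=1}^Q\psi_i^\circ\varepsilon_{t-i}+\varepsilon_t,\qquad\varepsilon_t=h_tu_t,\tag{1}$$
$$h_t^\delta=1+\sum_{i=1}^q\{\gamma_{1i}^\circ(\varepsilon_{t-i}^+)^\delta+\gamma_{2i}^\circ(\varepsilon_{t-i}^-)^\delta\}+\sum_{j=1}^p\beta_j^\circ h_{t-j}^\delta,\tag{2}$$
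where $x^\pm=\max(\pm x,0)$ and the $u_t$ are i.i.d. with distribution function $F$. Fix $\tau\in(0,1)$, and put $\xi^\circ=F^{-1}(\tau)$ and $\mathcal F_t=\sigma(u_s:s\le t)$.

The parameter is $\theta=(\varphi,\eta)$, where $\varphi=(\phi_0,\dots,\phi_P,\psi_1,\dots,\psi_Q)$ and $\eta=(\xi,\vartheta,d)$. The vector $\vartheta$ collects the $\gamma_{li}$ and $\beta_j$, and $d$ is the candidate power. Thus $\eta^\circ=(\xi^\circ,\vartheta^\circ,\delta)$. Write
$$\phi(z)=1-\sum_{j\ge1}\phi_jz^j,\quad\psi(z)=1+\sum_i\psi_iz^i,\quad\gamma_l(z)=\sum_i\gamma_{li}z^i,\quad\beta(z)=1-\sum_j\beta_jz^j .$$
We make the following assumptions.

**(A1)** The process is strictly stationary, $h_t$ is a fixed measurable function of $(u_{t-1},u_{t-2},\dots)$, and $E\varepsilon_t^2<\infty$.

**(A2)** $\phi^\circ(z)$ and $\psi^\circ(z)$ have no zeros in $|z|\le1$ and no common zeros, and $\deg\phi^\circ=P$ or $\deg\psi^\circ=Q$.

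**(A3)** $\gamma_1^\circ(z)$ and $\beta^\circ(z)$ have no common zeros.

**(A4)** $\theta^\circ$ is interior to a compact set $\Theta\subset\mathbb R^{P+Q+2}\times[0,\infty)^{2q+p}\times(0,\infty)$. On $\Theta$, $\psi(z)\ne0$ for $|z|\le1$, and $\sum_j\beta_j<1$.

**(A5)** $F$ has support $\mathbb R$ and a bounded continuous density $f$. Moreover $\xi^\circ\ne0$, $f(\xi^\circ)>0$ and $f(0)>0$.

Apart from $f(0)>0$, these are counterparts of the assumptions in Theorem 4 of Noh and Lee (2016). By (A4), all coordinates of $\vartheta^\circ$ are positive.

Let $c_0=1/\beta(1)$ and $\sum_{k\ge1}c_{lk}z^k=\gamma_l(z)/\beta(z)$. With $\mathsf B$ the backshift operator, define
$$\varepsilon_t(\varphi)=-\phi_0/\psi(1)+\psi(\mathsf B)^{-1}\phi(\mathsf B)Y_t,$$
$$h_t(\theta)=\Big[c_0+\sum_{k\ge1}\{c_{1k}\,\varepsilon_{t-k}^+(\varphi)^d+c_{2k}\,\varepsilon_{t-k}^-(\varphi)^d\}\Big]^{1/d},\tag{3}$$
$$q_t(\theta)=Y_t-\varepsilon_t(\varphi)+\xi h_t(\theta).$$
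Then $q_t(\theta)$ is $\mathcal F_{t-1}$-measurable and $q_t(\theta^\circ)$ is the conditional quantile. Let $\tilde q_t(\theta)$ be the version computed recursively from $Y_t=\tilde\varepsilon_t=0$ and $\tilde h_t^d=c_0$ for $t\le0$. The estimator is any measurable
$$\hat\theta_n=(\hat\varphi_n,\hat\eta_n)\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{t=1}^n\rho_\tau(Y_t-\tilde q_t(\theta)),\qquad\rho_\tau(x)=x\{\tau-I(x<0)\}.$$
If the power is known, all results and proofs hold with the coordinate $d$ deleted.

### 2.3 Asymptotic properties of the estimator

Put
$$g_k(x)=c_{1k}^\circ(x^+)^\delta+c_{2k}^\circ(x^-)^\delta,\qquad D_t=\frac{\partial\varepsilon_t(\varphi^\circ)}{\partial\varphi},\qquad G_t=\frac{\partial q_t(\theta^\circ)}{\partial\eta}.$$

**Lemma 1.** *Suppose that (A1)–(A5) hold.*

*(i) Almost surely, $q_t$ is differentiable at the point $\theta^\circ$, with gradient*
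$$\dot q_t=\Big(-D_t+\frac{\xi^\circ}{\delta}h_t^{1-\delta}\sum_{k\ge1}g_k'(\varepsilon_{t-k})D_{t-k},\ \ G_t\Big).$$

*(ii) If $\theta\in\Theta$ and $q_t(\theta)=q_t(\theta^\circ)$ a.s., then $\theta=\theta^\circ$.*

*(iii) The coordinates of $D_t$ are linearly independent random variables, and so are those of $\dot q_t$.*

**Theorem 1.** *Under (A1)–(A5), $\hat\theta_n\to\theta^\circ$ a.s.*

The rates are described by the following sequence $r_n$ and function $\omega$ on $(0,1/e]$.

| | $\delta<1/2$ | $\delta=1/2$ | $\delta>1/2$ |
|---|---|---|---|
| $r_n$ | $n^{1/(1+2\delta)}$ | $\sqrt{n\log n}$ | $\sqrt n$ |
| $\omega(R)^2$ | $R^{1+2\delta}$ | $R^2\log(1/R)$ | $R^2$ |

For $\delta\le1/2$, let $h_k^*$ be the value of $h_k$ when $u_0$ is replaced by $0$ and all other innovations are kept. Set
$$\iota_k=\int\{g_k(x+1)-g_k(x)\}^2dx\quad(\delta<\tfrac12),\qquad\iota_k=\frac{(c_{1k}^\circ)^2+(c_{2k}^\circ)^2}{8}\quad(\delta=\tfrac12),$$
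and, for $j=0,1$,
$$\Psi_j(v)=\Big(\frac{\xi^\circ}{\delta}\Big)^2f(0)\,E\Big[\frac{|v^TD_0|^{1+2\delta}}{h_0}\sum_{k\ge1}\iota_k(h_k^*)^{2-2\delta-j}\Big].\tag{4}$$
Let $W$ be the continuous centered Gaussian field on $\mathbb R^{P+Q+1}$ with $W(0)=0$ and $E\{W(v)-W(v')\}^2=\Psi_0(v-v')$. Finally, put $\sigma^2=\tau(1-\tau)/f(\xi^\circ)^2$.

**Theorem 2.** *Suppose that (A1)–(A5) hold.*

*(i) If $1/2<\delta<2$, then $V=E[\dot q_t\dot q_t^T]$ and $J=E[h_t^{-1}\dot q_t\dot q_t^T]$ are finite and positive definite, and*
$$\sqrt n(\hat\theta_n-\theta^\circ)\Rightarrow N(0,\sigma^2J^{-1}VJ^{-1}).$$

*(ii) If $0<\delta\le1/2$, then $0<\Psi_j(v)<\infty$ for $v\neq0$, and*
$$\big(r_n(\hat\varphi_n-\varphi^\circ),\ \sqrt n(\hat\eta_n-\eta^\circ)\big)\Rightarrow(\hat v,\hat w),$$
*where $\hat v$ and $\hat w$ are independent. The vector $\hat v$ is the a.s. unique minimizer of $\sigma W(v)+\frac12\Psi_1(v)$. The vector $\hat w$ is $N(0,\sigma^2J_\eta^{-1}V_\eta J_\eta^{-1})$, with $V_\eta=E[G_tG_t^T]$ and $J_\eta=E[h_t^{-1}G_tG_t^T]$.*

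*(iii) If $\delta=1/2$, write $\Psi_j(v)=v^TK_jv$ with $K_j$ symmetric. Then $\hat v\sim N(0,\sigma^2K_1^{-1}K_0K_1^{-1})$. If $\delta<1/2$, there are $c,C>0$ such that $\Pr(\|\hat v\|>x)\ge c\exp(-Cx^{1+2\delta})$ for $x\ge1$. In particular, $\hat v$ is not normal.*

**Remark 1.** Part (i) is the limit law of Noh and Lee. It covers the threshold GARCH model, $\delta=1$, and the powers usually fitted to daily returns. Part (ii) shows that the range in (i) cannot be extended downward. There the covariance of $\hat w$ is the sandwich formula with $\varphi$ held at its true value, so estimating the ARMA part has no first-order effect on $\hat\eta_n$.

**Remark 2.** By self-similarity of $W$, the law of $\hat v$ depends on $\tau$ only through the scale factor $(\sigma/|\xi^\circ|)^{2/(1+2\delta)}$. One level is therefore best for all ARMA coefficients at once. For normal innovations it is about $0.06$, or symmetrically $0.94$.

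## 3. A lower bound for all estimators

We now treat $\vartheta^\circ$, $\delta$ and $F$ as known. Let $\mathbb P^n_\varphi$ be the stationary law of $(Y_1,\dots,Y_n)$ with ARMA parameter $\varphi$. The next condition says that the Fisher information for location and scale is finite. It holds for normal and Student densities.

**(A6)** $\sqrt f$ is absolutely continuous and $\int(1+x^2)\{(\sqrt f)'(x)\}^2dx<\infty$.

**Theorem 3.** *Suppose that (A1)–(A6) hold and $0<\delta<2$. There are a ball $\mathcal N$ around $\varphi^\circ$ and a constant $C$ such that*
$$d_{TV}(\mathbb P^n_\varphi,\mathbb P^n_{\varphi'})\le C\{n\,\omega(\|\varphi-\varphi'\|)^2\}^{1/3}\tag{5}$$
*for all $n$ and all distinct $\varphi,\varphi'\in\mathcal N$. Consequently, there is $c>0$ such that the following hold for every unit vector $\ell$ and every sequence of estimators $T_n$.*

*(i) For all large $n$,*
$$\max_{\varphi\in\{\varphi^\circ,\ \varphi^\circ+2c\ell/r_n\}}\mathbb P^n_\varphi\big(r_n|T_n-\ell^T\varphi|\ge c\big)\ge\tfrac14 .$$

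*(ii) The set of $\varphi\in\mathcal N$ at which $r_n(T_n-\ell^T\varphi)\to0$ in $\mathbb P^n_\varphi$-probability has Lebesgue measure zero.*

**Remark 3.** Theorem 2 applies at every point of a small ball around $\varphi^\circ$. By Theorem 3(ii), its rate cannot be improved for any linear combination of the ARMA coefficients, except on a null set. This concerns rates only. We do not claim that the limit laws are efficient.

## Appendix: proofs of Lemma 1 and Theorems 1–3

Assumptions (A1)–(A5) are in force. The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. An *envelope* is a process
$$X_t=C\sum_{k\ge1}\varrho^k(1+|\varepsilon_{t-k}|),$$
whose constants we enlarge finitely many times. It is stationary, ergodic, square integrable and $\mathcal F_{t-1}$-measurable. For $d$ in a compact subset of $(0,\infty)$,
$$\Big(\sum_{k\ge0}\varrho^kX_{t-k}^d\Big)^{1/d}\le C\sup_k\varrho^{k/(2d)}X_{t-k},$$
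and the right side is bounded by another envelope.

By (A2) and (A4), the linear filters above have coefficients $O(\varrho^k)$ uniformly on $\Theta$, as do their derivatives. Hence we may assume
$$|\varepsilon_{t-1}(\varphi)|,\ \ h_t(\theta),\ \ \|\partial_\varphi\varepsilon_t(\varphi)\|,\ \ \|\partial^2_\varphi\varepsilon_t(\varphi)\|\ \le\ X_t .\tag{A.1}$$
In particular $1\le h_t\le X_t$. We also use that $\omega(R)\ge R$, that $\omega(R)/\sqrt R$ increases, that $\omega(2R)\le2\omega(R)$, and that $n\,\omega(1/r_n)^2$ has a positive finite limit.

The first lemma contains the bounds that hold regardless of the cusps.

**Lemma A.1.** *We have $\sum_{t\ge1}\sup_\Theta|\tilde q_t-q_t|<\infty$ a.s. Further, for some $\alpha\in(0,\delta\wedge1]$ and all $\theta,\theta'$ in a neighborhood of $\theta^\circ$,*
$$\|\partial_\eta q_t(\theta)\|\le X_t,\qquad\|\partial_\eta q_t(\theta)-\partial_\eta q_t(\theta')\|\le X_t\|\theta-\theta'\|^\alpha .$$

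*Proof.* Let $h,h'$ be the values of (3) for two residual sequences $e,e'$, and put $\mathcal E=(\sum_{k\ge1}\varrho^k|e_{t-k}-e'_{t-k}|^d)^{1/d}$. Then
$$|h-h'|\le C\{\mathcal E+\mathcal E^{d\wedge1}h^{1-d\wedge1}\}.\tag{A.2}$$
For $d\ge1$ this is Minkowski's inequality. For $d<1$ it follows from $|h^d-h'^d|\le C\mathcal E^d$ and the mean value theorem.

For the pair $\varepsilon(\varphi),\tilde\varepsilon(\varphi)$, both $|\varepsilon_t(\varphi)-\tilde\varepsilon_t(\varphi)|$ and $\mathcal E$ are bounded on $\Theta$ by $\varrho^t$ times a finite random variable. This proves the first assertion. For the pair $\varepsilon(\varphi),\varepsilon(\varphi')$, we obtain near $\theta^\circ$
$$|q_t(\varphi,\eta)-q_t(\varphi',\eta)|\le X_t\|\varphi-\varphi'\|^{2\alpha},\qquad2\alpha=1\wedge\min_\Theta d.\tag{A.3}$$

Now work in a neighborhood where $d\le2$ and the coordinates of $\vartheta$ are bounded away from zero. Write (3) as $h^d=\sum_jb_jx_j^d$, omitting zero terms. Let $k_j$ be the lag of term $j$, with $k_j=0$ and $x_j=1$ for the constant, and put $\pi_j=b_jx_j^d/h^d$. Each $c_{lk}$ is a polynomial in $\vartheta$ of degree at most $k$ with nonnegative integer coefficients. Thus
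$$|\log b_j|+\|\partial\log b_j\|\le C(1+k_j),\qquad\|\partial^2\log b_j\|\le C(1+k_j)^2 .$$
For any constant $a>0$,
$$\log h=\log a+d^{-1}\log\sum_jb_j(x_j/a)^d.$$
Differentiate twice and then set $a=h$. Termwise differentiation is valid because the $b_j$ decay geometrically. For $i=1,2$ this gives
$$\|\partial_\eta^ih\|\le Ch\sum_j\pi_j(1+k_j+|\log\pi_j|)^2\le C\sum_j(1+k_j)^2h\pi_j^{1/2}.$$
Since $h\pi_j^{1/2}=b_j^{1/2}x_j^{d/2}h^{1-d/2}\le b_j^{1/2}(x_j+h)$, the first two $\eta$-derivatives of $q_t$ are bounded by an envelope.

Finally, apply Taylor's formula in $\eta$, with step $c\|\varphi-\varphi'\|^\alpha$, to the difference in (A.3). On a smaller neighborhood its gradient is then at most $CX_t\|\varphi-\varphi'\|^\alpha$. Together with the bound on $\partial^2_\eta q_t$, this proves the lemma. ∎

The next lemma is the main estimate. For a sequence $y=(y_s)$, put
$$h_t[y]=\Big\{c_0^\circ+\sum_{k\ge1}g_k(\varepsilon_{t-k}+y_{t-k})\Big\}^{1/\delta}.$$

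**Lemma A.2.** *Fix an envelope $X$. For $0<R\le1/e$ there are stationary $\mathcal F_{t-1}$-measurable variables $\Lambda_t(R)\ge X_t$, with $R^2E\Lambda_t(R)^2\le C\omega(R)^2$, such that*
$$|h_t[y]-h_t[y']|\le C\lambda^{\delta\wedge1}R\,\Lambda_t(R)$$
*whenever $0\le\lambda\le2$, $|y_s|\vee|y_s'|\le RX_s$ and $|y_s-y'_s|\le\lambda RX_s$ for all $s<t$. If $\delta>1/2$, then $\Lambda_t$ can be chosen independently of $R$.*

*Proof.* For $\delta\ge1$, (A.2) allows us to take an envelope for $\Lambda_t$. Let $\delta<1$. Treating $|x|\le2b$ and $|x|>2b$ separately gives, for $|y|,|y'|\le b$,
$$|g_k(x+y)-g_k(x+y')|\le C\varrho^k\,b\,(|x|+b)^{\delta-1}(|y-y'|/b)^\delta .\tag{A.4}$$
For a larger envelope $X'$ we also have
$$|h_t[y]^\delta-h_t^\delta|\le(RX'_t)^\delta,\qquad|h_t[y]^\delta-h_t[y']^\delta|\le(\lambda RX'_t)^\delta.\tag{A.5}$$
By the mean value theorem,
$$|h_t[y]-h_t[y']|\le C\{h_t^{1-\delta}+(RX'_t)^{1-\delta}\}\,|h_t[y]^\delta-h_t[y']^\delta| .$$
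Use (A.4) with the first term in braces and (A.5) with the second. The asserted inequality follows with
$$\Lambda_t(R)=X'_t+\sum_{k\ge1}\varrho^k\Lambda_{t-k,k}(R),\qquad\Lambda_{s,k}(R)=h_{s+k}^{1-\delta}X_s(|\varepsilon_s|+RX_s)^{\delta-1}.$$

To bound the second moment, we compare $h_{s+k}$ with $h_s$. Put $S_t=h_t^\delta$ and $a_i(u)=\gamma_{1i}^\circ(u^+)^\delta+\gamma_{2i}^\circ(u^-)^\delta+\beta_i^\circ$, where coefficients beyond the orders are zero. Then $S_t=1+\sum_ia_i(u_{t-i})S_{t-i}$. Positivity of $\vartheta^\circ$ gives $a_i\le Ca_{i'}$ for $i'\le i$. Therefore, for $t>s$,
$$1+\sum_{i:\,t-i\le s}a_i(u_{t-i})S_{t-i}\le CS_{s+1}.$$
The same bound with $s-1$ in place of $s$ gives $S_{s+1}\le\{C+a_1(u_s)\}S_s$.

Define $\bar S_t=1+\sum_{i:\,t-i>s}a_i(u_{t-i})\bar S_{t-i}$ for $t>s$. By induction, $\bar S_t\le S_t\le CS_{s+1}\bar S_t$. With $U_{s,k}=\bar S_{s+k}^{1/\delta}$, we get
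$$h_{s+k}\le Ch_s(1+|u_s|)U_{s,k},\qquad EU_{s,k}^2\le Eh_0^2 .\tag{A.6}$$
The first inequality holds for every value of $u_s$, and $U_{s,k}$ depends only on $u_{s+1},\dots,u_{s+k-1}$. Since $X_s\ge h_s$,
$$\Lambda_{s,k}(R)\le CX_s\,U_{s,k}^{1-\delta}\,\chi_R(u_s),\qquad\chi_R(u)=\Big(\frac{1+|u|}{R+|u|}\Big)^{1-\delta}.\tag{A.7}$$
The three random factors are independent. As $f$ is bounded,
$$E\chi_R(u_s)^2\le C+C\int_0^1(R+u)^{2\delta-2}du\le C\omega(R)^2/R^2.$$
Minkowski's inequality now gives the moment bound. If $\delta>1/2$, the integral is finite at $R=0$, and we may use $\Lambda_t(0)$. ∎

Write $\Delta_t(v,w)=q_t(\varphi^\circ+v,\eta^\circ+w)-q_t(\theta^\circ)$. By Lemma A.1, near the origin,
$$|\Delta_t(v,w)-\Delta_t(v,0)-w^TG_t|\le X_t\|w\|\,\|(v,w)\|^\alpha,\tag{A.8}$$
$$|\Delta_t(v,w)-\Delta_t(v',w')|\le|\Delta_t(v,0)-\Delta_t(v',0)|+X_t\|w\|\|v-v'\|^\alpha+X_t\|w-w'\|.$$
For small $R$, let
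$$\mathcal B(R)=\{(v,w):\|v\|\le R,\ \|w\|\le\omega(R)\},$$
with rescaled coordinates $\bar z=(v/R,\,w/\omega(R))$. Lemma A.2 and (A.1) then give, on $\mathcal B(R)$,
$$|\Delta_t(v,w)-\Delta_t(v',w')|\le B_t(R)\|\bar z-\bar z'\|^\alpha,\qquad EB_t(R)^2\le C\omega(R)^2,\tag{A.9}$$
where $B_t(R)=C\{R\Lambda_t(R)+\omega(R)X_t\}$ is $\mathcal F_{t-1}$-measurable.

**Proof of Lemma 1.** (i) Almost surely no $\varepsilon_s$ vanishes, so each $g_k(\varepsilon_{t-k}(\varphi))$ is differentiable at $\varphi^\circ$. If $\delta<1$, (A.4) bounds its difference quotients by $C\varrho^kX_{t-k}|\varepsilon_{t-k}|^{\delta-1}$. If $\delta\ge1$, they are bounded by $C\varrho^k(X_{t-k}+|\varepsilon_{t-k}|)^\delta$. In both cases the expectations are summable, because $E|u_0|^{\delta-1}<\infty$ and $\delta<2$. Dominated convergence in $k$ and (A.8) prove (i).

(ii) We use the conditioning device of Noh and Lee (2013, 2016). Given $\mathcal F_{s-1}$, the variable $\varepsilon_s$ has support $\mathbb R$. Hence an a.s. identity in $\varepsilon_s$ with $\mathcal F_{s-1}$-measurable coefficients holds, a.s., at every point where it is continuous. Applying this to the first nonzero lag shows that either of the relations
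$$a+\sum_ka_k\varepsilon_{t-k}=0,\qquad a+\sum_k\{a_{1k}(\varepsilon_{t-k}^+)^\delta+a_{2k}(\varepsilon_{t-k}^-)^\delta\}=0,\tag{A.10}$$
with summable constant coefficients, can hold a.s. only if all its coefficients vanish.

As an identity in $x=\varepsilon_{t-1}$, the equation $q_t(\theta)=q_t(\theta^\circ)$ reads
$$A_0+A_1x+\xi\{S+\gamma_{11}((x+b)^+)^d+\gamma_{21}((x+b)^-)^d\}^{1/d}=\xi^\circ\{S^\circ+g_1(x)\}^{1/\delta}.$$
The coefficients are $\mathcal F_{t-2}$-measurable, with $S,S^\circ\ge1$ and $b=\varepsilon_{t-1}(\varphi)-\varepsilon_{t-1}$. The right side is not twice differentiable at $0$, since $\delta<2$, $\xi^\circ\neq0$ and $\gamma_{11}^\circ,\gamma_{21}^\circ>0$. The left side is smooth away from $-b$. Thus $b=0$ a.s.

By (A.10), $\phi(z)\psi^\circ(z)=\psi(z)\phi^\circ(z)$. By (A2) the polynomials coincide, and then $b=0$ gives $\phi_0=\phi_0^\circ$. So $\varphi=\varphi^\circ$ and $A_0=A_1=0$. Comparing the orders of the increments of the two sides as $x\downarrow0$ gives $d=\delta$.

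Now $\xi h_t(\theta)=\xi^\circ h_t$, and (A.10) yields
$$|\xi|^\delta\gamma_l(z)/\beta(z)=|\xi^\circ|^\delta\gamma_l^\circ(z)/\beta^\circ(z),\qquad|\xi|^\delta/\beta(1)=|\xi^\circ|^\delta/\beta^\circ(1).$$
By (A3), $\beta^\circ$ divides $\beta$. As $\deg\beta^\circ=p$, we have $\beta=\beta^\circ$. Hence $\xi=\xi^\circ$ and $\gamma_l=\gamma_l^\circ$.

(iii) Let $\lambda=(\lambda_\varphi,\lambda_\xi,\lambda_\vartheta,\lambda_d)$. A dot over a polynomial denotes its derivative in direction $\lambda$, which vanishes at $z=0$. If $\lambda_\varphi^TD_t=0$ a.s., then (A.10) gives $\dot\phi\psi^\circ=\dot\psi\phi^\circ$. By (A2), $\dot\phi=\dot\psi=0$. The intercept coordinate of $\lambda_\varphi$ then vanishes too, so $\lambda_\varphi=0$.

Suppose that $\lambda^T\dot q_t=0$ a.s. Multiply by $\delta h_t^{\delta-1}/\xi^\circ$ and regard the result as an identity in $x=\varepsilon_{t-1}\ne0$. As $x\to0$ it has the form
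$$(\lambda_\varphi^TD_{t-1})g_1'(x)+\lambda_d\,g_1(x)\log|x|+A_0+A_1x+O(|x|^\delta)=0,$$
where the term $A_1x$ comes from $\lambda_\varphi^TD_t$. Subtract the identities at $x>0$ and $-x$, divide by $x^{\delta-1}$, and let $x\downarrow0$. This gives $\lambda_\varphi^TD_{t-1}=0$ a.s., so $\lambda_\varphi=0$ and $A_1=0$. Letting $x\to0$ then gives $A_0=0$, and next $\lambda_d=0$.

With $\mu=\delta\lambda_\xi/\xi^\circ$, the remaining identity and (A.10) give
$$(\mu\gamma_l^\circ+\dot\gamma_l)\beta^\circ=\gamma_l^\circ\dot\beta,\qquad\mu\beta^\circ(1)=\dot\beta(1).$$
By (A3), $\beta^\circ$ divides $\dot\beta$, so $\dot\beta=0$. Hence $\mu=0$ and $\dot\gamma_l=0$. ∎

Define
$$L_n(\theta)=\sum_{t=1}^n\{\rho_\tau(Y_t-q_t(\theta))-\rho_\tau(Y_t-q_t(\theta^\circ))\},$$
and define $\tilde L_n$ likewise from $\tilde q_t$. Write $L_n=A_n+M_n$, where $M_n$ is a martingale and
$$A_n=\sum_{t=1}^nh_tH(\Delta_t/h_t),\qquad H(x)=\int_0^x\{F(\xi^\circ+y)-\tau\}\,dy .$$
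By (A5),
$$H(x)\ge c\,(x^2\wedge1),\qquad|H'(x)|\le C|x|,\qquad H(x)\sim\tfrac12f(\xi^\circ)x^2\ \text{ as }x\to0.\tag{A.11}$$

**Proof of Theorem 1.** The argument is that of Theorem 1 in Noh and Lee (2016). The summands of $L_n$ are continuous on $\Theta$ and have an integrable supremum, by (A.1). The uniform ergodic theorem and Lemma A.1 show that $n^{-1}\tilde L_n\to E[h_0H(\Delta_0/h_0)]$ uniformly, a.s. The limit is continuous and nonnegative. By Lemma 1(ii) it vanishes only at $\theta^\circ$. Compactness of $\Theta$ finishes the proof. ∎

The rate requires an upper bound for $M_n$ and a lower bound for $A_n$.

**Lemma A.3.** *Let $Z_t(z)$ be martingale differences indexed by a compact convex set $T\subset\mathbb R^m$. Suppose that $|Z_t(z)-Z_t(z')|\le B_t\|z-z'\|^\alpha$ with $B_t$ predictable, and let $M=\sum_{t\le n}Z_t$. Then*
$$E\sup_{z\ne z'}\frac{|M(z)-M(z')|}{\|z-z'\|^{\alpha/2}}\le C(T,\alpha)\Big(\sum_{t\le n}EB_t^2\Big)^{1/2}.$$

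*Proof.* Composing with the projection onto $T$, we may take $T$ to be a cube. Normalize so that $\sum EB_t^2=1$, and denote the supremum by $[M]$. Put
$$M^\lambda=\sum_tZ_t\,I\Big(\sum_{s\le t}B_s^2\le\lambda^2\Big).$$
Burkholder's inequality gives $E|M^\lambda(z)-M^\lambda(z')|^r\le C_r\lambda^r\|z-z'\|^{\alpha r}$. For $r>\max(8,2m/\alpha)$, Kolmogorov's continuity theorem (Revuz and Yor, 1999, Theorem I.2.1) gives $E[M^\lambda]^r\le C\lambda^r$. Thus
$$\Pr([M]>x)\le\lambda^{-2}+C(\lambda/x)^r.$$
Take $\lambda=x^{3/4}$ and integrate over $x\ge1$. ∎

Since $\rho_\tau$ is Lipschitz and $M_n(\theta^\circ)=0$, this lemma and (A.9) give
$$E\sup_{\mathcal B(R)}|M_n|\le C\sqrt n\,\omega(R).\tag{A.12}$$

**Lemma A.4.** *There are $c,R_0>0$ such that, with probability tending to one, $A_n\ge cn\,\omega(R)^2$ on $\mathcal B(2R)\setminus\mathcal B(R)$ for all $R\in[1/r_n,R_0]$.*

*Proof.* **Step 1: a quadratic bound.** By Lemma 1(iii), there are $K,\lambda>0$ such that $E[\dot q_t\dot q_t^TI(\|\dot q_t\|\vee h_t\le K)]$ has smallest eigenvalue at least $2\lambda$. Write $z=(v,w)$. Let $\Omega_t$ be the event that $\|\dot q_t\|\vee h_t\le K$ and
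$$|\Delta_t(z)-z^T\dot q_t|^2\le\lambda\|z\|^2/4\qquad\text{for all }\|z\|\le a.$$
By Lemma 1(i), for small $a$ the smallest eigenvalue of $E[\dot q_t\dot q_t^TI(\Omega_t)]$ exceeds $\lambda$. On $\Omega_t$, (A.11) gives
$$h_tH(\Delta_t/h_t)\ge c\Delta_t^2\ge c\{(z^T\dot q_t)^2/2-\lambda\|z\|^2/4\}.$$
By the ergodic theorem, with probability tending to one,
$$A_n\ge cn(\|v\|^2+\|w\|^2)\qquad\text{for all }\|z\|\le a.$$
This settles the case $\delta>1/2$, and all points with $\|w\|>\omega(R)$. It remains to prove $A_n\ge cn\,\omega(\|v\|)^2$ when $\delta\le1/2$, $\|v\|\ge1/r_n$ is small, and $\|w\|\le\omega(\|v\|)$. For the rest of the proof, put $R=\|v\|$.

**Step 2: counting small residuals.** The variable
$$Z_s=X_s+\sum_{k\ge1}\varrho^kX_{s-k}|\varepsilon_{s-k}|^{\delta-1}$$
is finite and $\mathcal F_{s-1}$-measurable. By Lemma 1(iii), there are $K\ge1$ and $b>0$ such that $E[D_sD_s^TI(Z_s\le K)]$ has smallest eigenvalue above $4b^2$. Hence
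$$\Omega_s(e)=\{Z_s\le K,\ |e^TD_s|\ge2b\}$$
has positive probability for each unit vector $e$. Fix a finite $(b/K)$-net of the unit sphere. For $e$ in the net and $x$ a power of $2$, let
$$N_n(e,x)=\sum_{s=0}^{n-1}I(\Omega_s(e))\,I(x<\varepsilon_s\le2x).$$
Since $f(0)>0$, there is $x_0\le1/2$ such that the compensator is at least $cx\sum_sI(\Omega_s(e))$ for $x\le x_0$. The martingale part has variance at most $Cnx$. By Chebyshev's inequality, it exceeds a given multiple of $nx$ in absolute value with probability at most $C/(nx)$. Over dyadic $x\ge1/r_n$, these bounds sum to $O(r_n/n)=o(1)$. So, with probability tending to one,
$$N_n(e,x)\ge cnx\qquad\text{for all $e$ in the net and all dyadic }x\in[1/r_n,x_0].\tag{A.13}$$

**Step 3: the contribution of a small residual.** Choose $e$ in the net within $b/K$ of $v/R$. On $\Omega_s(e)$ and for small $R$, (A.1) gives
$$bR/2\le|\varepsilon_s(\varphi^\circ+v)-\varepsilon_s|\le KR .$$
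Suppose also that $x<\varepsilon_s\le2x$, with $2KR\le x\le x_0$. Then $X_{s+1}\le3K$ by the form of the envelope.

When $\varphi^\circ$ moves to $\varphi^\circ+v$, the lag-one term of $h_{s+1}^\delta$ changes by at least $cRx^{\delta-1}$. By (A.4), the other lags together change by at most $CRZ_s\le CKR$. The map $S\mapsto S^{1/\delta}$ does not contract distances on $[1,\infty)$. The location term and $w$ change $q_{s+1}$ by at most $3K\{R+\omega(R)\}$. Hence
$$|\Delta_{s+1}(v,w)|\ge cRx^{\delta-1}-C\omega(R).$$

If $\delta<1/2$, use the single dyadic $x\in[2KR,4KR)$. If $\delta=1/2$, use all dyadic $x\in[2KR,\sqrt R]$. For small $R$, the second term is then at most half the first. By (A.11), each such date contributes at least $cR^2x^{2\delta-2}$ to $A_n$. Now (A.13) yields
$$A_n\ge cnR^2\sum_xx^{2\delta-1}\ge cn\,\omega(R)^2.\qquad∎$$

For $z=(v,w)$, put $\Delta_{nt}(z)=\Delta_t(v/r_n,\,w/\sqrt n)$. For $j=0,1$, define
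$$\mathcal Q_j(z)=\begin{cases}E[h_0^{-j}(z^T\dot q_0)^2],&\delta>1/2,\\ \Psi_j(v)+E[h_0^{-j}(w^TG_0)^2],&\delta\le1/2.\end{cases}$$

**Lemma A.5.** *$\mathcal Q_j(z)$ is finite, and positive for $z\ne0$. For fixed $z,z'$ and $\nu>0$,*
$$\sum_{t=1}^nh_t^{-j}\{\Delta_{nt}(z)-\Delta_{nt}(z')\}^2\xrightarrow{p}\mathcal Q_j(z-z'),\qquad nE\big[\Delta_{nt}(z)^2I(|\Delta_{nt}(z)|>\nu)\big]\to0 .$$

*Proof.* Positivity follows from Lemma 1(iii). If $\delta>1/2$, then $\sqrt n\Delta_{nt}(z)\to z^T\dot q_t$ a.s. By Lemma A.2 and (A.8), the sequence is dominated in $L^2$. The assertions follow from $L^2$ convergence and the ergodic theorem.

Let $\delta\le1/2$. We have $\iota_k\le C\varrho^k$, and (A.6) gives $h_k^*\le Ch_0U_{0,k}$. Hence
$$\Psi_j(v)\le C\|v\|^{1+2\delta}E[X_0^{1+2\delta}h_0^{1-2\delta}]<\infty.$$
Put $R=(1+\|v\|+\|v'\|)/r_n$, so that $nR^2\to0$ and $n\omega(R)^2=O(1)$. Define
$$T_{s,k}(v)=\frac{\xi^\circ}{\delta}h_{s+k}^{1-\delta}\{g_k(\varepsilon_s+v^TD_s/r_n)-g_k(\varepsilon_s)\}.$$
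By (A.4) and (A.7),
$$|T_{s,k}(v)|\le C\varrho^kR\,X_sU_{s,k}^{1-\delta}\chi_R(u_s).\tag{A.14}$$

**Step 1: linearization.** We claim that
$$\lim_{m\to\infty}\limsup_{n\to\infty}\ nE\Big\{\Delta_{nt}(z)-\frac{w^TG_t}{\sqrt n}-\sum_{k\le m}T_{t-k,k}(v)\Big\}^2=0.\tag{A.15}$$
There are four sources of error.

- The remainder in (A.8) and the location term, which is at most $RX_t$, are $o(n^{-1/2})$ in $L^2$.
- With $y_s=\varepsilon_s(\varphi^\circ+v/r_n)-\varepsilon_s$, we have $h_t[y]-h_t=\delta^{-1}\bar h^{1-\delta}(h_t[y]^\delta-h_t^\delta)$ for an intermediate value $\bar h$. By (A.5), $|\bar h^{1-\delta}-h_t^{1-\delta}|\le\nu h_t^{1-\delta}+C_\nu(RX'_t)^{1-\delta}$ for any $\nu>0$. So replacing $\bar h$ by $h_t$ costs at most $C\nu R\Lambda_t(R)+C_\nu RX_t'$.
- Since $|y_s-v^TD_s/r_n|\le R^2X_s$, replacing $y_s$ by $v^TD_s/r_n$ costs at most $CR^{1+\delta}\Lambda_t(R)$, by (A.4).
- The lags $k>m$ have $L^2$ norm at most $C\varrho^m\omega(R)$, by (A.14).

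As $\nu$ is arbitrary, (A.15) follows.

**Step 2: cross products and the Lindeberg condition.** The function $\chi_R$ is bounded on $|u|>\nu$, uniformly in $R$. So (A.14) gives $nE[T_{s,k}^2I(|u_s|>\nu)]\to0$. For $s'>s$, it also gives
$$nE[T_{s',k'}^2I(|u_s|\le\nu)]\le CE[X_{s'}^2I(|u_s|\le\nu)],$$
and the right side tends to zero with $\nu$. By the Cauchy–Schwarz inequality, $nE|T_{s,k}T_{s',k'}|\to0$. The same argument gives $\sqrt nE[\,|T_{s,k}|\,\|G_{s+k}\|\,]\to0$.

Since $\chi_R\le R^{\delta-1}$, the event $|T_{s,k}|>\nu$ implies $X_sU_{s,k}^{1-\delta}>c\nu R^{-\delta}$. The latter event is independent of $u_s$. Thus (A.14) and dominated convergence give
$$nE[T_{s,k}^2I(|T_{s,k}|>\nu)]\to0.\tag{A.16}$$
Together with (A.15), this proves the Lindeberg assertion of the lemma.

**Step 3: squares.** Fix $k$ and put $\Xi_s=h_{s+k}^{-j}\{T_{s,k}(v)-T_{s,k}(v')\}^2$. Given all innovations other than $u_s$, the conditional expectation of $n\Xi_s$ is $\int\Phi\,d\mu_n$, where
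$$\Phi(x)=\Big(\frac{\xi^\circ}{\delta}\Big)^2h_{s+k}(x)^{2-2\delta-j}\,\frac{f(x/h_s)}{h_s},$$
$$\mu_n(dx)=n\{g_k(x+v^TD_s/r_n)-g_k(x+v'^TD_s/r_n)\}^2dx.$$
Here $h_{s+k}(x)$ is the value of $h_{s+k}$ when $u_s=x/h_s$, so $\Phi$ is continuous.

Put $a=|(v-v')^TD_s|$. If $a=0$ then $\mu_n=0$. Otherwise, translation and homogeneity of $g_k$ give
$$\mu_n([-\nu,\nu])=n(a/r_n)^{1+2\delta}\int_{I_n}\{g_k(x+1)-g_k(x)\}^2dx,$$
where $I_n$ is an interval with endpoints $\pm\nu r_n/a+O(1)$. For $\delta<1/2$ this tends to $\iota_ka^{1+2\delta}$. For $\delta=1/2$, the integral is asymptotic to $\frac14\{(c^\circ_{1k})^2+(c^\circ_{2k})^2\}\log r_n$, and $nr_n^{-2}\log r_n\to1/2$. The limit is again $\iota_ka^{1+2\delta}$.

By (A.14), the integral of $\Phi$ over $|x|>\nu$ is a.s. $O(nR^2)$, which tends to zero. Hence
$$\int\Phi\,d\mu_n\to\Phi(0)\,\iota_ka^{1+2\delta}\quad\text{a.s.}$$
The convergence is dominated by $CX_s^2U_{s,k}^{2-2\delta}$, so $nE[\Xi_s\mid\mathcal F_{s-1}]$ converges in $L^1$. By stationarity and the ergodic theorem, $\sum_{s=1-k}^{n-k}E[\Xi_s\mid\mathcal F_{s-1}]$ converges in $L^1$ to the $k$th term of $\Psi_j(v-v')$.

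It remains to remove the conditional expectations. Since $\Xi_s$ is $\mathcal F_{s+k-1}$-measurable, $\sum_s(\Xi_s-E[\Xi_s\mid\mathcal F_{s-1}])$ splits into $k$ martingales according to $s$ modulo $k$. Truncate $\Xi_s$ at level $\nu$. Each truncated martingale has variance at most $\nu nE\Xi_0\le C\nu$. The remaining part tends to zero in $L^1$ by (A.16). So the centered sum tends to zero in $L^1$.

Summing over $k\le m$, and using Step 2, the ergodic theorem for $G_t$ and (A.15), completes the proof. ∎

**Proof of Theorem 2.** *Rate.* Since $\tilde L_n(\hat\theta_n)\le0$, Lemma A.1 gives $L_n(\hat\theta_n)\le\Gamma$ for a finite random variable $\Gamma$ not depending on $n$. Put $R_j=2^j/r_n$. For $j\ge0$ with $R_j\le R_0$, we have $n\omega(R_j)^2\ge c2^j$. Theorem 1, Lemma A.4, (A.12) and Markov's inequality give
$$\begin{aligned}\Pr\{\hat\theta_n-\theta^\circ\notin\mathcal B(R_i)\}&\le o(1)+\Pr(\Gamma>c2^i)+\sum_{j\ge i,\ R_j\le R_0}\frac{C\sqrt n\,\omega(2R_j)}{n\,\omega(R_j)^2}\\&\le o(1)+\Pr(\Gamma>c2^i)+C2^{-i/2}.\end{aligned}$$
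Thus $(r_n(\hat\varphi_n-\varphi^\circ),\sqrt n(\hat\eta_n-\eta^\circ))$ is tight.

*Local criterion.* Regard $L_n$ as a function of $z=(v,w)$ through $\theta=\theta^\circ+(v/r_n,w/\sqrt n)$. On each compact set, (A.9) gives
$$|\Delta_{nt}(z)-\Delta_{nt}(z')|\le B_{nt}\|z-z'\|^\alpha,\qquad\sum_tEB_{nt}^2\le C.$$
Lemma A.3 makes $M_n$ tight in the uniform topology. By (A.11), $|A_n(z)-A_n(z')|\le C\sum_tB_{nt}^2\|z-z'\|^\alpha$, so $A_n$ is tight as well. The summands of $\tilde L_n-L_n$ are continuous in $\theta$, vanish at $\theta^\circ$, and have summable suprema. By dominated convergence, $\tilde L_n-L_n\to0$ a.s., uniformly on compact sets of $z$.

Let $\zeta_t=\tau-I(u_t<\xi^\circ)$. The $t$th summand of $L_n$ equals $-\zeta_t\Delta_{nt}+e_{nt}$, where
$$0\le e_{nt}\le|\Delta_{nt}|\,I(h_t|u_t-\xi^\circ|\le|\Delta_{nt}|)$$
(see Knight, 1998). By Lemma A.5, $\max_t|\Delta_{nt}|=o_p(1)$, and so
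$$\sum_tE[e_{nt}^2\mid\mathcal F_{t-1}]\le C\sum_t|\Delta_{nt}|^3=o_p(1).$$
Lenglart's inequality, (A.11) and Lemma A.5 give
$$\sum_te_{nt}=A_n+o_p(1)=\tfrac12f(\xi^\circ)\mathcal Q_1(z)+o_p(1).$$
For $\sum_t\zeta_t\Delta_{nt}$, Lemma A.5 supplies the Lindeberg condition and the convergence of the conditional covariances to constants. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Therefore, in the topology of uniform convergence on compact sets,
$$\tilde L_n(z)/f(\xi^\circ)\Rightarrow\sigma\mathbb G(z)+\tfrac12\mathcal Q_1(z),$$
where $\mathbb G$ is centered Gaussian with $\mathbb G(0)=0$ and $E\{\mathbb G(z)-\mathbb G(z')\}^2=\mathcal Q_0(z-z')$.

*Minimizers.* If $\delta>1/2$, then $\mathbb G(z)=z^TN$ with $N\sim N(0,V)$. If $\delta\le1/2$, then $\mathbb G(z)=W(v)+w^TN$, with $N\sim N(0,V_\eta)$ independent of $W$. For $\delta\ge1/2$ the limit is a strictly convex quadratic, whose minimizer has the stated normal law.

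For $\delta<1/2$, the field $W$ is self-similar of index $\delta+1/2$, so $E\sup_{\|v\|\le2^j}|W(v)|=C2^{j(\delta+1/2)}$. The Borel–Cantelli lemma gives $W(v)=o(\|v\|^{1+2\delta})$ a.s. as $\|v\|\to\infty$. Since $\Psi_1(v)\ge c\|v\|^{1+2\delta}$, a minimizer exists. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, a.s. has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

We now have tight minimizers, locally uniform weak convergence, and a continuous limit with a unique minimizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) proves (i), (ii) and the case $\delta=1/2$ of (iii).

*Tail.* Let $\delta<1/2$. By self-similarity, $\hat v/x$ has the law of the minimizer of
$$\sigma W(v)+\tfrac12x^{\delta+1/2}\Psi_1(v).$$
Choose $v_0$ with $\Psi_0(v_0)\ge4\max_{\|v\|\le1}\Psi_0(v)$. Write $W(v)=b(v)W(v_0)+W^\perp(v)$, with $W^\perp$ independent of $W(v_0)$. On the unit ball, $|b|\le1/2$ by the Cauchy–Schwarz inequality. Choose $K$ such that $\sup_{\|v\|\le1}|W^\perp|\le K$ with probability at least $1/2$. If in addition
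$$\sigma W(v_0)<-2\sigma K-x^{\delta+1/2}\Psi_1(v_0),$$
the criterion at $v_0$ is below its minimum over the unit ball. The two events together have probability at least $c\exp(-Cx^{1+2\delta})$ for $x\ge1$. Since $1+2\delta<2$, no normal vector has such a tail. ∎

**Proof of Theorem 3.** Choose $\mathcal N$ of diameter at most $1/e$, on which the ARMA filters are uniformly causal and invertible. The law of $(\varepsilon_t)$ does not depend on $\varphi$, and the stationary solution is
$$Y_t^\varphi=\phi_0/\phi(1)+\phi(\mathsf B)^{-1}\psi(\mathsf B)\varepsilon_t.$$
Let $R=\|\varphi-\varphi'\|$. The coefficient of $\varepsilon_t$ is one for both parameters, so $|Y_t^\varphi-Y_t^{\varphi'}|\le RX_t$, with a single envelope for all of $\mathcal N$.

Add the innovations $(u_s)_{s\le0}$ to the data, and let $\mathbb P,\mathbb P'$ be the laws of the enlarged data under $\varphi,\varphi'$. This can only increase the total variation distance. The added part has the same law under both parameters.

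Let $e_t'=\varepsilon_t$ for $t\le0$. For $t\ge1$, let $e'_t$ be the residual computed with $\varphi'$ from the observations and the presample values $Y_s^{\varphi'},\varepsilon_s$, $s\le0$. Under $\mathbb P'$, the conditional location of $Y_t$ is $Y_t-e_t'$, and its conditional scale is $\{c_0^\circ+\sum_kg_k(e'_{t-k})\}^{1/\delta}$.

Now evaluate these quantities on data generated by $\mathbb P$. Writing $\phi',\psi'$ for the polynomials of $\varphi'$, the differences $y_t=e'_t-\varepsilon_t$ satisfy
$$\psi'(\mathsf B)y_t=\phi'(\mathsf B)\{(Y_t^\varphi-Y_t^{\varphi'})I(t\ge1)\},\qquad y_t=0\ \text{ for }t\le0 .$$
Hence $|y_t|\le RX_t$ for a larger envelope. The two conditional locations differ by $|y_t|$, and the two conditional scales are $h_t$ and $h_t[y]$.

Let $\mathfrak h_t$ be one minus the Hellinger affinity of the two conditional laws of $Y_t$. It is a function of the data before time $t$. By (A6), the map $(\mu,h)\mapsto\{h^{-1}f((\cdot-\mu)/h)\}^{1/2}$ is Lipschitz from $\mathbb R\times[1,\infty)$ to $L^2$. Lemma A.2 therefore gives
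$$E_{\mathbb P}\sum_{t=1}^n\mathfrak h_t\le C\sum_{t=1}^nE\{y_t^2+(h_t[y]-h_t)^2\}\le Cn\,\omega(R)^2.\tag{A.17}$$

We pass to total variation by a stopping argument for Hellinger processes (compare Jacod and Shiryaev, 2003, Section V.4). Fix $\nu>0$ and put $I_t=I(\sum_{s\le t}\mathfrak h_s\le\nu)$. Let $\mathbb P''$ use the conditional law of $\mathbb P'$ when $I_t=1$, and that of $\mathbb P$ otherwise. Let $Z_t$ be the square root of the likelihood ratio of $\mathbb P''$ to $\mathbb P$ up to time $t$.

Under $\mathbb P$, $Z_t^2$ is a nonnegative supermartingale starting at one. Thus $\mathbb P(\max_tZ_t>x)\le x^{-2}$, and $E_{\mathbb P}\max_tZ_t\le2$. It follows that
$$1-E_{\mathbb P}Z_n=E_{\mathbb P}\sum_tZ_{t-1}\mathfrak h_tI_t\le2\nu .$$
Since $E_{\mathbb P}Z_n$ is the affinity of $\mathbb P$ and $\mathbb P''$, we get $d_{TV}(\mathbb P,\mathbb P'')\le2\sqrt\nu$. The laws $\mathbb P'$ and $\mathbb P''$ agree on $\{I_n=1\}$, so
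$$d_{TV}(\mathbb P',\mathbb P'')\le\mathbb P''(I_n=0)\le\mathbb P(I_n=0)+2\sqrt\nu .$$
By (A.17), $d_{TV}(\mathbb P,\mathbb P')\le4\sqrt\nu+Cn\omega(R)^2/\nu$. Taking $\nu=\{n\omega(R)^2\}^{2/3}$ proves (5).

Choose $c$ so small that the right side of (5) is at most $1/2$ for $R=2c/r_n$ and all large $n$. Put $v_n=2c\ell/r_n$ and $p_n(\varphi)=\mathbb P_\varphi^n(r_n|T_n-\ell^T\varphi|\ge c)$. The events $\{r_n|T_n-\ell^T\varphi|<c\}$ at $\varphi$ and at $\varphi+v_n$ are disjoint. Therefore
$$p_n(\varphi)+p_n(\varphi+v_n)\ge\tfrac12\qquad\text{whenever }\varphi,\ \varphi+v_n\in\mathcal N,$$
which proves (i).

For (ii) we use the averaging argument familiar from superefficiency (Bahadur, 1964). Let $A=\{\varphi\in\mathcal N:p_n(\varphi)\to0\}$. Integrating the last inequality over $A\cap(A-v_n)$ gives
$$\operatorname{Leb}\{A\cap(A-v_n)\}\le4\int_Ap_n(\varphi)\,d\varphi\to0 .$$
The left side tends to $\operatorname{Leb}(A)$, by continuity of translation in $L^1$. Hence $A$ is null, and it contains the set in (ii). ∎

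## References

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35, 1545–1552.

Bardet, J.-M., Boularouk, Y. and Djaballah, K. (2017). Asymptotic behavior of the Laplacian quasi-maximum likelihood estimator of affine causal processes. *Electron. J. Stat.* 11, 452–479. arXiv:1601.00155.

Dachian, S., Kordzakhia, N., Kutoyants, Yu. A. and Novikov, A. (2018). Estimation of cusp location of stochastic processes: a survey. *Stat. Inference Stoch. Process.* 21, 345–362. arXiv:1711.03740.

Ding, Z., Granger, C. W. J. and Engle, R. F. (1993). A long memory property of stock market returns and a new model. *J. Empir. Finance* 1, 83–106.

Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. *J. Bus. Econom. Statist.* 22, 367–381.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

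Hamadeh, T. and Zakoïan, J.-M. (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. *J. Statist. Plann. Inference* 141, 488–507.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Lei, C. and Zhu, Q. (to appear). On efficient estimation for Value-at-Risk via location-scale time series models. *Statist. Sinica*. doi:10.5705/ss.202024.0167.

Meitz, M. and Saikkonen, P. (2011). Parameter estimation in nonlinear AR–GARCH models. *Econometric Theory* 27, 1236–1278.

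Noh, J. and Lee, S. (2013). On the identifiability conditions in some nonlinear time series models. arXiv:1312.7375.

Noh, J. and Lee, S. (2016). Quantile regression for location-scale time series models with conditional heteroscedasticity. *Scand. J. Stat.* 43, 700–720. Numbering follows arXiv:1401.0688.

Pan, J., Wang, H. and Tong, H. (2008). Estimation and tests for power-transformed and threshold GARCH models. *J. Econometrics* 142, 352–378.

Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* 39, 76–87.

Prakasa Rao, B. L. S. (2004). Estimation of cusp in nonregular nonlinear regression models. *J. Multivariate Anal.* 88, 243–251.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

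Wang, G., Zhu, K., Li, G. and Li, W. K. (2022). Hybrid quantile estimation for asymmetric power GARCH models. *J. Econometrics* 227, 264–284. arXiv:1911.09343.
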